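# The Cost of Privately Aggregating Least Squares Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A convenient way to fit a linear model with differential privacy is to run ordinary least squares on $m$ disjoint blocks of equal size and pass the $m$ coefficient vectors to a private aggregator. TukeyEM (Amin, Joseph, Ribero and Vassilvitskii) is a practical algorithm of this kind. We determine how far such an algorithm can be improved by changing the aggregator and the choice of $m$. Consider $n$ samples of well-conditioned, subgaussian, $d$-dimensional data whose regression function need not be linear. For $\varepsilon\le1$ and $\delta\le\varepsilon/\sqrt d$, we show that every $(\varepsilon,\delta)$-private aggregator, with every choice of $m$, has worst-case excess risk
$$\Omega\big(\min\{1,\ d/n+d^2/(\varepsilon n)^{4/3}\}\big).$$
A noisy average attains this rate up to logarithmic factors, whereas algorithms that see the records attain $\tilde O(d/n+d^2/(\varepsilon n)^2)$. The proof rests on two constructions. The first gives two distributions with different best linear predictors and exactly the same distribution of block models. The second biases models trained on $k$ records by $\Theta(d/k)$, in a direction about which each model carries only $O(d/k)$ Fisher information.

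## 1 Introduction

Most differentially private (DP) regression algorithms add noise inside the fitting procedure, to gradients or to sufficient statistics. Subsample-and-aggregate (Nissim et al., 2007) leaves the fitting procedure alone. It trains many non-private models and spends the privacy budget on combining them. Amin et al. (2023) showed that this approach is practical for linear regression. Their algorithm, TukeyEM, computes an ordinary least squares (OLS) estimate on each of $m$ blocks and privately selects a point of high approximate Tukey depth among the estimates. It needs no data bounds, and it is competitive with tuned baselines in their experiments.

Two parts of TukeyEM invite improvement. Its aggregator uses an axis-aligned approximation to Tukey depth, and its value of $m$ comes from a heuristic. Its utility theorem also assumes that the models are Gaussian and centered at the target, and Amin et al. ask which property of the models actually governs performance.

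This paper asks what the best possible aggregator achieves with the best possible $m$. Privacy favors many blocks, but small blocks give biased models. That trade-off is familiar for averaging. It does not by itself limit other aggregators, because an aggregator with many models sees their whole distribution and might infer the bias from its shape. We show that no such inference improves the worst-case rate.

### 1.1 Contributions

An *aggregation scheme* computes minimum-norm OLS models on $m$ disjoint blocks of $k$ records each and applies an aggregator that sees only those models. The scheme is private if the aggregator is DP with respect to replacing one model. We measure excess squared loss over the best linear predictor, on a class $\mathcal P_d$ of subgaussian distributions with well-conditioned features. Section 2 gives the definitions. Our main result is the following.

**Theorem 1.1.** *There is an absolute constant $c>0$ with the following property. Let $n,d\ge1$, $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/\sqrt d$. For every $(\varepsilon,\delta)$-DP aggregation scheme on $n$ records, there is a distribution in $\mathcal P_d$ on which, with probability at least $c$, the excess risk is at least*
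$$c\cdot\min\Big\{1,\ \frac dn+\frac{d^2}{(\varepsilon n)^{4/3}}\Big\}.$$

The theorem places no limit on computation. It covers exact and approximate Tukey depth, any propose-test-release step, and aggregators that attempt to estimate and subtract the bias.

The bound is tight. A noisy average of about $n^{1/3}\varepsilon^{-2/3}$ models matches it up to powers of $\log(n/\delta)$ (Theorem 4.1). The table compares aggregation with noisy gradient descent on the same class (Lemma 4.2). It omits logarithmic factors, and $\alpha$ is below a small constant.

| | Best aggregation scheme (tight) | Noisy gradient descent |
|---|---|---|
| Excess risk, when below 1 | $d/n+d^2/(\varepsilon n)^{4/3}$ | $d/n+d^2/(\varepsilon n)^2$ |
| Samples for risk $\alpha^2$ with high probability | $d/\alpha^2+(d/\alpha)^{3/2}/\varepsilon$ | $d/\alpha^2+d/(\alpha\varepsilon)$ |
| Samples to reach the non-private rate $d/n$ | $d^3/\varepsilon^4$ | $d/\varepsilon^2$ |

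Two steps of the proof hold without privacy.

1. For every $d$ and $k$, two distributions in $\mathcal P_d$ have best linear predictors at distance $1/(2k+2)$ and *identical* model distributions (Theorem 3.1). Thus no aggregator is consistent at a fixed block size, however many models it receives. This also bears on the question of Amin et al.: no property of the model distribution can certify accuracy below the scale $1/k$.
2. If $64\le d\le k$ and $m\le k$, every aggregator has worst-case excess risk $\Omega(d^2/k^2)$ (Theorem 3.7). In this range, blocks of $O(d)$ records force constant risk.

The scope of these results has three limits. First, $\mathcal P_d$ does not require $\mathbb E[y\mid x]$ to be linear, and both constructions use this freedom. For the Gaussian linear model we prove only Lemma 3.4. Second, the blocks are disjoint, have one common size, and report only their coefficients. Third, our matching upper bound uses the known scale of $\mathcal P_d$, so unlike TukeyEM it is not free of data bounds. We do not optimize constants, and we report no experiments.

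### 1.2 Related Work

For general private algorithms, Cai et al. (2021) prove a lower bound of order $d/n+d^2/(\varepsilon n)^2$. Several algorithms approach it under varying assumptions (Varshney et al., 2022; Liu et al., 2022; Brown et al., 2024; Anderson et al., 2025). Such lower bounds use tracing arguments (Bun et al., 2014; Kamath et al., 2019; Cai et al., 2023). Applied to whole blocks, tracing gives the privacy term $d^2k/(\varepsilon n)^2$, which is $d^3/(\varepsilon n)^2$ at the smallest full-rank block size. The privacy term in Theorem 1.1 is the $2/3$ power of that quantity. Obtaining it requires ruling out small blocks, where tracing alone is weakest.

Private aggregation of regression models appears in Dwork and Lei (2009) and Alabi et al. (2022). Dick et al. (2023) add feature selection to TukeyEM, and Brown and Zakynthinou (2025) implement other notions of depth. Smith (2011) balances block bias against privacy noise for a winsorized mean of general estimators, and our upper bound uses the same balance. These works analyze particular aggregators, while our lower bound covers all of them. Recent black-box methods evaluate an estimator on overlapping subsets (Linder et al., 2025; Afzali et al., 2026) and fall outside our model.

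Without privacy, the bias of averaged local estimates is well understood (Zhang et al., 2013; Shamir et al., 2014; Rosenblatt and Nadler, 2016; Tepavčević et al., 2026), and misspecified OLS is known to have bias of order $d/k$ (Chang et al., 2023). The closest lower bound we know for arbitrary aggregators is due to Liu and Ihler (2014). In a fixed curved exponential family, they show that every function of the local maximum likelihood estimates is asymptotically at mean squared distance $\Omega(1/(mk^2))$ from the pooled estimate. That expression vanishes as $m$ grows, and in their setting a nonlinear aggregator does remove the leading bias. For least squares over $\mathcal P_d$, we show that the bias persists for every aggregator, and we track its growth with the dimension.

## 2 Preliminaries

We use the replacement version of differential privacy.

**Definition 2.1** (Dwork et al., 2006). A randomized map $A$ on tuples is *$(\varepsilon,\delta)$-DP* if $\mathbb P[A(D)\in S]\le e^\varepsilon\,\mathbb P[A(D')\in S]+\delta$ for every event $S$ and all tuples $D,D'$ that differ in one entry.

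A record is a vector $z=(x,y)\in\mathbb R^d\times\mathbb R$. The *model* of a block of records is the minimizer of $\sum_i(y_i-\langle x_i,\beta\rangle)^2$. If the minimizer is not unique, we take the one of least norm.

**Definition 2.2.** An *aggregation scheme* on $n$ records consists of positive integers $m,k$ with $mk\le n$ and a randomized aggregator $A:(\mathbb R^d)^m\to\mathbb R^d$. It computes the models $\beta_1,\dots,\beta_m$ of $m$ disjoint blocks of $k$ records and outputs $A(\beta_1,\dots,\beta_m)$. The scheme is $(\varepsilon,\delta)$-DP if $A$ is.

TukeyEM has this form, up to the constant factors in $\varepsilon$ and $\delta$ that come from converting add-remove privacy to replacement privacy. A failure symbol counts as infinite risk, so in lower bounds we may replace it by $0$.

For a fixed partition, requiring $A$ to be DP is equivalent to requiring the whole algorithm to be DP in the records. One direction is immediate. For the other, a block containing the record $(\beta,\|\beta\|^2)$ and $k-1$ zero records has model $\beta$, so one record can move a model anywhere.

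For a distribution $P$ on records, let $\Sigma=\mathbb E[xx^\top]$ and $\beta^*=\Sigma^{-1}\mathbb E[xy]$. The *excess risk* of $\beta$ is
$$\mathbb E(y-\langle x,\beta\rangle)^2-\mathbb E(y-\langle x,\beta^*\rangle)^2=(\beta-\beta^*)^\top\Sigma(\beta-\beta^*).$$

**Definition 2.3.** $\mathcal P_d$ is the set of distributions with $\frac14I\preceq\Sigma\preceq4I$, $\|\beta^*\|\le1$, and $\mathbb E\exp(\langle u,z\rangle^2/100)\le2$ for every unit vector $u\in\mathbb R^{d+1}$.

Records are always drawn i.i.d. On $\mathcal P_d$, the excess risk is within a factor of 4 of $\|\beta-\beta^*\|^2$. The letters $c$ and $C$ denote positive absolute constants that may change between uses. A scheme *has risk $\Omega(R)$* if, for some $P\in\mathcal P_d$, its excess risk is at least $cR$ with probability at least $c$.

The upper bounds use two standard facts.

**Lemma 2.4** (Vershynin, 2012, Theorem 5.39 and Remark 5.40). *There is an absolute constant $C_0\ge1$ such that, for $P\in\mathcal P_d$, $t\ge1$ and $j\ge d+t$, with probability at least $1-e^{-t}$,*
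$$\Big\|\frac1j\sum_{i=1}^jz_iz_i^\top-\mathbb E[zz^\top]\Big\|_{\rm op}\le C_0\sqrt{(d+t)/j}.$$

**Lemma 2.5** (Bun and Steinke, 2016). *Suppose that adaptively chosen statistics with $\ell_2$ sensitivities $\Delta_t$ are released with noise $\mathcal N(0,\sigma_t^2I)$, where $\sum_t\Delta_t^2/(2\sigma_t^2)\le\kappa$. The result is $(\kappa+2\sqrt{\kappa\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.*

## 3 Main Lower Bound

Let $k_*=(\varepsilon n)^{2/3}$, so that the privacy term in Theorem 1.1 is $d^2/k_*^2$. The proof treats three ranges of block sizes.

1. If $k\le k_*/d$, two distributions with identical models force risk $1/k^2$.
2. If $k\ge k_*$, there are few models, and tracing forces risk $\min\{1,d^2k/k_*^3\}$.
3. In between, a bias hidden in an unknown direction forces risk $\min\{d^2/k^2,\ d^3k/k_*^3\}$.

The next three subsections prove these bounds, and Section 3.4 combines them.

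### 3.1 Matching Model Distributions

**Theorem 3.1.** *For all $d,k\ge1$ there are $P_0,P_1\in\mathcal P_d$ with*
$$\beta^*(P_0)=\tfrac12e_1,\qquad\beta^*(P_1)=\tfrac k{2k+2}\,e_1,$$
*such that the model of $k$ records has the same distribution under $P_0$ and $P_1$. Hence every aggregation scheme with block size $k$, private or not, has risk $\Omega(1/k^2)$.*

The construction uses two auxiliary variables. For $v>0$, let $H(v)$ be inverse Gaussian with mean $v$ and density
$$f_v(t)=\frac v{\sqrt{4\pi t^3}}\exp\Big(-\frac{(v-t)^2}{4t}\Big),$$
and let $H(0)=0$. Its Laplace transform is
$$\mathbb Ee^{-sH(v)}=e^{-v\psi(s)},\qquad\psi(s)=\tfrac12\big(\sqrt{1+4s}-1\big),\qquad s>-\tfrac14.\tag{1}$$
Let $J$ be compound Poisson with jump intensity $(e^{-u/2}-e^{-u})/(ku)$ on $u>0$. Frullani's integral gives
$$\mathbb Ee^{-\lambda J}=\Big(\frac{1+\lambda}{1+2\lambda}\Big)^{1/k}\ \ (\lambda>-\tfrac12),\qquad\mathbb P[J=0]=2^{-1/k},\qquad\mathbb EJ=\frac1k.\tag{2}$$

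To draw a record, let $V$ be $0$ with probability $1/2$ and $\mathrm{Exp}(1)$ otherwise. Then draw $T$ as follows.

- Under $P_0$, $T=0$ if $V=0$, and otherwise $T$ is an independent $\mathrm{Exp}(1)$ variable.
- Under $P_1$, draw $J$ independently of $V$, and draw $T$ from the law of $H(V+J)$.

If $V+T>0$, set $x=\sqrt{V+T}\,e_1$ and $y=V/\sqrt{V+T}$. Otherwise set $x=(0,G)$ with $G\sim\mathcal N(0,I_{d-1})$, and $y=0$.

The proof uses a known representation of the Birnbaum–Saunders law as a mixture of an inverse Gaussian and its length-biased version (Jørgensen et al., 1991). We derive the part that we need.

*Proof of Theorem 3.1.* Under both distributions, $\Sigma$ is diagonal and $\mathbb E[xy]=\mathbb E[V]e_1=\frac12e_1$. The entry $\Sigma_{11}=\mathbb E[V+T]$ is $1$ under $P_0$ and $1+1/k$ under $P_1$. This gives the two values of $\beta^*$. The other diagonal entries equal $\mathbb P[V+T=0]\in[\frac14,\frac12]$.

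For the tail condition, note that $\|z\|^2\le2(V+T)$ when $V+T>0$. Under $P_0$ we have $\mathbb Ee^{(V+T)/50}\le(50/49)^2<1.1$. Under $P_1$, since $-\psi(-1/50)\le0.03$,
$$\mathbb Ee^{(V+T)/50}\le\mathbb Ee^{0.05V}\cdot\mathbb Ee^{0.03J}\le\frac1{0.95}\cdot\frac{0.97}{0.94}<1.1.$$
Records with $V+T=0$ add at most $0.51$ to $\mathbb E\exp(\langle u,z\rangle^2/100)$. Hence $P_0,P_1\in\mathcal P_d$.

Now take a block of $k$ records. Let $v=\sum_iV_i$ and $t=\sum_iT_i$, and let $N$ count the records with $V_i>0$. The least squares problem separates into the first coordinate and the rest, so the model is $\frac v{v+t}e_1$, where $0/0=0$. The law of $N$ is the same under both distributions, and the model is $0$ when $N=0$. Condition on $N\ge1$. Under $P_0$, the variables $v$ and $t$ are independent $\mathrm{Gamma}(N)$, so $v/(v+t)\sim\mathrm{Beta}(N,N)$.

Under $P_1$, $v$ is again $\mathrm{Gamma}(N)$. By (1) and (2), the Laplace transform of $t$ given $v$ is
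$$e^{-v\psi(s)}\,\frac{1+\psi(s)}{1+2\psi(s)}=\frac{1+\psi'(s)}2\,e^{-v\psi(s)}.$$
Differentiating (1) shows that $tf_v(t)/v$ has Laplace transform $\psi'(s)e^{-v\psi(s)}$. Thus $t$ has conditional density $\frac12(1+t/v)f_v(t)$. Since $v+(v-t)^2/(4t)=(v+t)^2/(4t)$, the joint density of $(v,t)$ is proportional to
$$v^{N-1}(v+t)\,t^{-3/2}\exp\Big(-\frac{(v+t)^2}{4t}\Big).$$
Substitute $v=bw$ and $t=(1-b)w$, with Jacobian $w$. The density of $(b,w)$ is proportional to
$$b^{N-1}(1-b)^{-3/2}\,w^{N-1/2}\exp\Big(-\frac w{4(1-b)}\Big).$$
Integrating over $w$ leaves a multiple of $b^{N-1}(1-b)^{N-1}$. So $v/(v+t)\sim\mathrm{Beta}(N,N)$ under $P_1$ as well.

The output of any aggregator therefore has the same law under $P_0$ and $P_1$. For one of them, the output is at distance at least $1/(4k+4)$ from $\beta^*$ with probability at least $1/2$. ∎

These models would look benign in a histogram. Apart from an atom of mass $2^{-k}$, their distribution is exactly symmetric about $\frac12e_1$. That center is the right answer under $P_0$ and the wrong one under $P_1$.

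For blocks of at most $d$ records, a simpler pair gives a constant gap.

**Lemma 3.2.** *Every aggregation scheme with $k\le d$ has risk $\Omega(1)$.*

*Proof.* Let $P_0=\mathcal N(0,I_{d+1})$, which has $\beta^*=0$. Obtain $P_1$ by doubling the record whenever $x_1y>0$. Under $P_1$ we have $\Sigma=\frac52I$ and $\mathbb E[xy]=\frac3\pi e_1$, so $\beta^*=\frac6{5\pi}e_1$. Both distributions lie in $\mathcal P_d$. The $k\le d$ feature vectors in a block are almost surely linearly independent, so the model is the least-norm solution of the equations $\langle x_i,\beta\rangle=y_i$. Doubling an equation does not change its solutions. Hence the model distributions agree. ∎

### 3.2 Tracing Models

The next lemma turns a bound on Fisher information into a lower bound. It combines the van Trees argument (Gill and Levit, 1995) with the score attack of Cai et al. (2023). The technique is theirs, and the Appendix proves the version we use.

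**Lemma 3.3.** *Let $q_\theta$, for $\theta\in\mathbb R^p$ with $\|\theta\|\le\frac12$, be positive densities on a common space that are continuously differentiable in $\theta$. Suppose that the score $S=\nabla_\theta\log q_\theta$ satisfies $\mathbb E_\theta[SS^\top]\preceq\mathcal I\cdot I_p$ for every $\theta$. For every estimator $\hat\theta$ based on $m$ i.i.d. samples, there is a $\theta$ at which, with probability at least $c$,*
$$\|\hat\theta-\theta\|^2\ge c\min\Big\{1,\ \frac p{m\mathcal I}\Big\}.$$
*If $\hat\theta$ is $(\varepsilon,\delta)$-DP with $\varepsilon\le1$ and $\delta\le\varepsilon/\sqrt p$, then $\frac p{m\mathcal I}$ may be replaced by $\frac p{m\mathcal I}+\frac{p^2}{m^2\varepsilon^2\mathcal I}$.*

Its first application treats an entire block as one sample.

**Lemma 3.4.** *If $\varepsilon\le1$ and $\delta\le\varepsilon/\sqrt d$, every $(\varepsilon,\delta)$-DP aggregation scheme has risk*
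$$\Omega\Big(\min\Big\{1,\ \frac d{mk}+\frac{d^2}{km^2\varepsilon^2}\Big\}\Big).$$

*Proof.* Let $x\sim\mathcal N(0,I_d)$ and $y\mid x\sim\mathcal N(\langle\theta,x\rangle,1)$, where $\|\theta\|\le\frac12$. This distribution lies in $\mathcal P_d$ and has $\beta^*=\theta$. A block has Fisher information $kI_d$, and the scheme is DP with respect to replacing a block. Apply Lemma 3.3. ∎

### 3.3 Hiding the Bias

Theorem 3.1 and Lemma 3.4 already give the exponent $4/3$ in fixed dimension. To get the factor $d^2$, we need a bias that grows with $d$.

The idea resembles the incidental parameter problem of Neyman and Scott (1948). We mark some records and give only those records $D$ irrelevant Gaussian features. Fitting these features has the same effect on the other coefficients as deleting exactly $D$ marked records from the block. We then add a surplus of marked records to the population, averaging $D$ per block. The surplus moves $\beta^*$, while the models almost entirely miss it.

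Assume $k\ge d\ge64$, and set
$$D=\lfloor d/2\rfloor,\qquad p=d-D-1,\qquad\eta=D/k.$$
For $\theta\in\mathbb R^p$ with $\|\theta\|\le\frac12$, define the unit vectors
$$v=\big(\theta,\sqrt{1-\|\theta\|^2}\big)\in\mathbb R^{p+1},\qquad a=(v,1)/\sqrt2\in\mathbb R^{p+2}.$$
Write $\zeta=(g,y)\in\mathbb R^{p+1}\times\mathbb R$, and let $\phi$ be the standard Gaussian density on this space. Define
$$\mu(\zeta)=\tfrac12\exp\big(-\tfrac32\langle a,\zeta\rangle^2\big),\qquad\phi_1=4\mu\phi,\qquad\phi_0=\tfrac43(1-\mu)\phi.$$
Since $\int\mu\phi=\frac14$, both $\phi_0$ and $\phi_1$ are densities. Moreover, $\phi_1$ is the density of $\mathcal N(0,I-\frac34aa^\top)$, and $\frac14\phi_1+\frac34\phi_0=\phi$ does not depend on $\theta$.

A record from $P_\theta$ has features $x=(g,w)\in\mathbb R^{p+1}\times\mathbb R^D$ and label $y$.

- With probability $\rho=\frac14+\frac34\eta$, the record is *marked*. Then $\zeta\sim\phi_1$, and independently $w\sim\mathcal N(0,I_D)$.
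- Otherwise $\zeta\sim\phi_0$ and $w=0$.

**Lemma 3.5.** *We have $P_\theta\in\mathcal P_d$ and $\beta^*(P_\theta)=-\frac\gamma{1-\gamma}(v,0)$, where $\gamma=\frac{3D}{8k}$.*

*Proof.* The marginal density of $\zeta$ is $(1-\eta)\phi+\eta\phi_1$, so $\mathbb E[\zeta\zeta^\top]=I-\frac34\eta aa^\top$. Thus $\mathbb E[gg^\top]=I-\gamma vv^\top$ and $\mathbb E[gy]=-\gamma v$. Also $\mathbb E[ww^\top]=\rho I$ and $\mathbb E[w\zeta^\top]=0$. This gives $\beta^*$. The conditions on $\Sigma$ and $\|\beta^*\|$ hold because $\gamma\le\frac3{16}$ and $\rho\ge\frac14$. The tail condition holds because a marked record is centered Gaussian with covariance at most $I$, and $\phi_0\le\frac43\phi$. ∎

A model has standard deviation about $k^{-1/2}$ in each direction when $k\ge2d$. If its distribution moved together with $\beta^*$, its Fisher information about $\theta$ would be about $k\gamma^2\asymp d^2/k$. The main technical lemma shows that the information is smaller by a factor of $d$.

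**Lemma 3.6.** *There is a randomized statistic $U$ of a block of $k$ records such that*

1. *the model of the block is a function of $U$, and*
2. *under $P_\theta$, the densities of $U$ satisfy the hypotheses of Lemma 3.3 with $\mathcal I=Cd/k$.*

The proof appears in the Appendix.

**Theorem 3.7.** *Let $k\ge d\ge64$. Every aggregation scheme has risk $\Omega\big(\frac{d^2}{k^2}\min\{1,\frac km\}\big)$. If the scheme is $(\varepsilon,\delta)$-DP with $\varepsilon\le1$ and $\delta\le\varepsilon/\sqrt d$, it has risk*
$$\Omega\Big(\frac{d^2}{k^2}\min\Big\{1,\ \frac km+\frac{dk}{m^2\varepsilon^2}\Big\}\Big).$$

*Proof.* Let $\hat\beta$ be the output, and let $\hat\theta$ be $-\frac{1-\gamma}\gamma$ times its first $p$ coordinates. By Lemma 3.5, $\|\hat\beta-\beta^*\|\ge\gamma\|\hat\theta-\theta\|$. By Lemma 3.6, $\hat\theta$ is a randomized function of $m$ i.i.d. copies of $U$. If the scheme is DP, then $\hat\theta$ is DP in those copies. Apply Lemma 3.3 with $p\asymp d$, $\gamma\asymp d/k$ and $\mathcal I=Cd/k$. ∎

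### 3.4 Overall Lower Bound

The three ranges of block sizes meet without a gap.

**Theorem 1.1 (restated).** *If $\varepsilon\le1$ and $\delta\le\varepsilon/\sqrt d$, every $(\varepsilon,\delta)$-DP aggregation scheme on $n$ records has risk $\Omega(\min\{1,\ d/n+d^2/(\varepsilon n)^{4/3}\})$.*

*Proof.* Lemma 3.4 gives risk $\Omega(\min\{1,d/n\})$. It therefore suffices to prove risk $\Omega(\min\{1,d^2/k_*^2\})$. Since $mk\le n$ and $(\varepsilon n)^2=k_*^3$,
$$\frac1{m^2\varepsilon^2}\ge\frac{k^2}{k_*^3}.$$

If $k\ge k_*$, Lemma 3.4 gives $\min\{1,d^2k/k_*^3\}\ge\min\{1,d^2/k_*^2\}$.

If $k\le k_*/d$, Theorem 3.1 gives $1/k^2\ge d^2/k_*^2$.

Finally, suppose $k_*/d<k<k_*$. If $d<64$, Theorem 3.1 gives $1/k^2\ge d^2/(64k_*)^2$. If $k\le d$, Lemma 3.2 gives constant risk. Otherwise Theorem 3.7 gives
$$\min\Big\{\frac{d^2}{k^2},\ \frac{d^3k}{k_*^3}\Big\}\ge\frac{d^2}{k_*^2}.\qquad∎$$

## 4 Upper Bounds

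In this section, $n\ge2$, $0<\varepsilon\le1$, $0<\delta\le\frac12$ and $L=\lceil\log_2(n/\delta)\rceil$. Both proofs appear in the Appendix.

### 4.1 Choosing the Number of Models

With the right block size, averaging attains the lower bound up to logarithmic factors. We compute the average by iterative clipping, following Biswas et al. (2020).

> **Algorithm 1: NoisyAverage**
>
> 1. Set $k=\lceil(\varepsilon n/L)^{2/3}\rceil$, $m=\lfloor n/k\rfloor$, $\Delta=3C_0\sqrt{dL/k}$ and $b_0=0$.
> 2. Compute the models $\beta_1,\dots,\beta_m$.
> 3. For $t=0,\dots,L-1$, set $R_t=2^{-t}+50\Delta$ and
> $$b_{t+1}=b_t+\frac1m\sum_{i=1}^m\mathrm{clip}_{R_t}(\beta_i-b_t)+\mathcal N\Big(0,\Big(\frac{4LR_t}{m\varepsilon}\Big)^2I_d\Big),$$
> where $\mathrm{clip}_R$ projects onto the centered ball of radius $R$.
> 4. Return $b_L$.

**Theorem 4.1.** *There is an $(\varepsilon,\delta)$-DP aggregation scheme that, for every $P\in\mathcal P_d$ and with probability at least $1-1/n$, has excess risk*
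$$O\Big(\min\Big\{1,\ \frac{dL}n+\frac{d^2L^{10/3}}{(\varepsilon n)^{4/3}}\Big\}\Big).$$
*The scheme runs Algorithm 1 when the last term is below a small absolute constant, and otherwise outputs $0$.*

### 4.2 Baseline

Noisy gradient descent on fresh batches is a standard method (Cai et al., 2021; Varshney et al., 2022). We record its guarantee on $\mathcal P_d$, so that the comparison in Section 1.1 concerns a single class of distributions.

**Lemma 4.2.** *There is an algorithm that is $(\varepsilon,\delta)$-DP in the records and that, for every $P\in\mathcal P_d$ and with probability at least $1-1/n$, has excess risk $O\big(dL^2/n+d^2L^6/(\varepsilon n)^2\big)$.*

The exponent $4/3$ is therefore a cost of reducing each block to its OLS coefficients.

## 5 Future Directions

A successor to TukeyEM that beats Theorem 1.1 must depart from Definition 2.2. Natural options are to correct the bias within each block (Zhang et al., 2013), to use several block sizes, to report determinant weights along with the models (Dereziński and Mahoney, 2019), or to draw privacy from a secret partition. We have not determined the best rate for any of these options.

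Two questions remain within our model. We do not know whether the non-private bound $\Omega(d^2/k^2)$ holds on $\mathcal P_d$ for every $m$. We prove it for $m\le k$, and we prove $\Omega(1/k^2)$ in general. It would also be useful to know when an efficient aggregator can attain the rate of Theorem 4.1 without bounds on scale or conditioning.

## 6 Appendix: Omitted Proofs

### 6.1 Proof of Lemma 3.3

Let $r\le\frac12$ be chosen below, and set $h=r/\sqrt p$. Draw $\theta$ from the density
$$\lambda(\theta)=\prod_{j=1}^p\frac1h\cos^2\Big(\frac{\pi\theta_j}{2h}\Big)\quad\text{on }[-h,h]^p.$$
It satisfies $\mathbb E\|\nabla\log\lambda\|^2=\pi^2p^2/r^2$. Projecting $\hat\theta$ onto the cube preserves privacy and does not increase its error. We may therefore assume that $e=\hat\theta-\theta$ has norm at most $2r$.

Let $S_i$ be the score of the $i$th sample. The information bound justifies the uses of Fubini's theorem below. Together with $\int q_\theta=1$, it also gives $\mathbb E_\theta S_i=0$ for almost every $\theta$. Since $\lambda$ vanishes on the boundary of the cube, integration by parts in each $\theta_j$ gives
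$$p=\mathbb E\langle e,\nabla\log\lambda\rangle+\sum_{i=1}^m\mathbb E\langle e,S_i\rangle\le\frac{\pi p}r\sqrt{\mathbb E\|e\|^2}+\sum_{i=1}^m\mathbb E\langle e,S_i\rangle.$$
Suppose that the last sum is at most $p/2$. Then $\mathbb E\|e\|^2\ge r^2/40$. Since $\|e\|^2\le4r^2$, we get $\mathbb P[\|e\|^2\ge r^2/80]\ge1/320$, and the same holds at some fixed $\theta$. It remains to choose $r$ so that the sum is at most $p/2$.

For an arbitrary estimator, Cauchy–Schwarz bounds the sum by $2r\sqrt{mp\mathcal I}$. Take $r=\min\{\frac12,\frac14\sqrt{p/(m\mathcal I)}\}$.

For a private estimator, fix $i$. Let $e'$ be the error after sample $i$ is replaced by an independent copy. Put $Z=\langle e,S_i\rangle$ and $Z'=\langle e',S_i\rangle$. Given $\theta$, the vectors $e'$ and $S_i$ are independent. Hence $\mathbb EZ'=0$ and $\mathbb E|Z'|\le2r\sqrt{\mathcal I}$.

Now condition on $\theta$, the samples and the copy. Both $|Z|$ and $|Z'|$ are at most $b=2r\|S_i\|$. Integrating the privacy inequality over level sets gives the conditional bounds
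$$\mathbb EZ_+\le e^\varepsilon\,\mathbb EZ'_++\delta b,\qquad\mathbb EZ_-\ge e^{-\varepsilon}\,\mathbb EZ'_--\delta b.$$
Subtract, remove the conditioning, and use $\exp(\varepsilon)-1\le2\varepsilon$:
$$\mathbb EZ\le\mathbb EZ'+2\varepsilon\,\mathbb E|Z'|+4r\delta\sqrt{p\mathcal I}\le8r\varepsilon\sqrt{\mathcal I}.$$
So we may also take $r=\min\{\frac12,\ p/(16m\varepsilon\sqrt{\mathcal I})\}$. The larger of the two choices of $r$ proves the private bound. ∎

### 6.2 Proof of Lemma 3.6

Let $N\sim\mathrm{Bin}(k,\rho)$ be the number of marked records in the block. Set
$$K=k-D,\qquad M=N-D,\qquad M_0=\lceil K/8\rceil.$$
Then $K\ge k/2\ge32$, $\mathbb EM=K/4$ and $\mathrm{Var}(M)\le k$. Hoeffding's inequality gives
$$\mathbb P[M\le M_0]\le e^{-ck}.\tag{3}$$
The law of the marks does not depend on $\theta$.

**Step 1: Removing $D$ marked records.** Condition on the marks, and suppose $M\ge M_0$. The extra features of the marked records form an $N\times D$ standard Gaussian matrix $W$. Choose an orthogonal matrix $O$, depending only on $W$, such that $OW=\binom R0$ with $R$ an invertible $D\times D$ matrix.

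Apply $O$ to the marked records. This leaves the least squares objective unchanged. Since $\phi_1$ is a centered Gaussian, the transformed $\zeta$-rows are again i.i.d. from $\phi_1$ and independent of $W$.

Let $(G_0,y_0)$ denote the first $D$ transformed $\zeta$-rows. There remain $M$ transformed marked rows and $K-M$ unmarked rows. List them in uniformly random order as $\zeta_1,\dots,\zeta_K$, with marks $s\in\{0,1\}^K$. The objective is
$$\|y_0-G_0\beta_g-R\beta_w\|^2+\sum_{i=1}^K(y_i-\langle g_i,\beta_g\rangle)^2.$$
Thus $\beta_g$ is the OLS estimate from $\zeta_1,\dots,\zeta_K$, which is almost surely unique because $K\ge p+1$. The remaining coefficients are $\beta_w=R^{-1}(y_0-G_0\beta_g)$.

Define
$$h=(-\beta_g,1),\qquad\tau^2=\|h\|^2-\tfrac34\langle a,h\rangle^2,\qquad\xi=\beta_w/\tau.$$
Given $W$, $s$ and $\zeta_1,\dots,\zeta_K$, the vector $y_0-G_0\beta_g$ is $\mathcal N(0,\tau^2I_D)$. Hence $\xi$ is conditionally $\mathcal N(0,(W^\top W)^{-1})$. It follows that, given $M$, $\xi$ is independent of $(s,\zeta_1,\dots,\zeta_K)$. Integrating over the Wishart matrix $W^\top W$ shows that $\xi$ has the multivariate $t$ density
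$$t_M(\xi)\propto(1+\|\xi\|^2)^{-(M+D+1)/2}.$$
In particular, given $M$,
$$B:=\frac1{1+\|\xi\|^2}\sim\mathrm{Beta}\Big(\frac{M+1}2,\frac D2\Big).\tag{4}$$

If $M\ge M_0$, define $U=(\zeta_1,\dots,\zeta_K,\beta_w)$, which omits $s$ and $M$. If $M<M_0$, let $U$ be the original block with its marks. The two cases take values in disjoint spaces. In either case $U$ determines the model, and its definition does not involve $\theta$.

**Step 2: The rare case.** A dot denotes differentiation in $\theta$ along a fixed unit direction. We have $\dot v\perp v$ and $1\le\|\dot v\|^2\le\frac43$. Therefore $\dot a=(\dot v,0)/\sqrt2$ is orthogonal to $a$ and has norm at most 1. Also
$$\dot\mu/\mu=-3\langle a,\zeta\rangle\langle\dot a,\zeta\rangle.$$
Under both $\phi_0$ and $\phi_1$, the variable $\langle\dot a,\zeta\rangle$ is a centered Gaussian independent of $\langle a,\zeta\rangle$.

A marked record has score $\dot\mu/\mu$, with mean 0 and second moment at most 3. An unmarked record has score $-\dot\mu/(1-\mu)$. This has mean 0, and its second moment is at most 12 because $\mu\le\frac12$ and $\phi_0\le\frac43\phi$. The records are independent given the marks. By (3), the case $M<M_0$ contributes at most $12ke^{-ck}\le C/k$ to the Fisher information.

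**Step 3: The score in the main case.** Write $\mu_i=\mu(\zeta_i)$. For $M_0\le j\le K$, define
$$\Lambda(j)=\frac{\mathbb P[\mathrm{Bin}(k,\rho)=j+D]}{\mathbb P[\mathrm{Bin}(K,\frac14)=j]},\qquad F(j)=\Lambda(j)\,\tau^{-D}\,t_j(\beta_w/\tau).$$
Set $F(j)=0$ for $j<M_0$. Given $M$, the vector $s$ is uniform among vectors of weight $|s|=M$. So on the event $M\ge M_0$, the joint density of $(s,U)$ is
$$F(|s|)\prod_{i=1}^K\phi(\zeta_i)\,\mu_i^{s_i}(1-\mu_i)^{1-s_i}.$$
The density $q_\theta$ of $U$ is the sum of this expression over $s$. As in the rare case, it is positive and continuously differentiable in $\theta$. It depends on $\theta$ only through $\mu_1,\dots,\mu_K$ and $\tau$.

Pairing the vectors $s$ that differ only in coordinate $i$ gives
$$\frac{\partial q_\theta}{\partial\mu_i}=\frac1{\mu_i}\sum_{s:\,s_i=1}\big[F(|s|)-F(|s|-1)\big]\prod_{l=1}^K\phi(\zeta_l)\,\mu_l^{s_l}(1-\mu_l)^{1-s_l}.$$
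Terms with $|s|<M_0$ vanish. A direct calculation also gives
$$\tau\,\partial_\tau\log F(M)=(M+D+1)(1-B)-D.$$
By the chain rule, $\dot q_\theta/q_\theta=\mathbb E[\Psi_1+\Psi_2\mid U]$, where
$$\Psi_1=\Big(1-\frac{F(M-1)}{F(M)}\Big)\sum_{i:\,s_i=1}\frac{\dot\mu_i}{\mu_i},\qquad\Psi_2=\frac{\dot\tau}\tau\big[(M+D+1)(1-B)-D\big].$$
Set $\Psi_1=\Psi_2=0$ when $M<M_0$. By Jensen's inequality, it suffices to show that $\mathbb E\Psi_1^2$ and $\mathbb E\Psi_2^2$ are both $O(d/k)$.

**Step 4: Bounding $\Psi_1$.** Given $M$, the first factor of $\Psi_1$ depends only on $B$, so it is independent of the second. By Step 2, the second factor has conditional second moment at most $3K$.

When $M=M_0$, the first factor equals 1. By (3), this case contributes at most $3Ke^{-ck}\le C/k$. When $M>M_0$, the form of $t_M$ gives
$$\frac{F(M-1)}{F(M)}=\ell\,Y,\qquad\ell=\frac{\Lambda(M-1)}{\Lambda(M)},\qquad Y=\frac{B^{-1/2}}{\mathbb E[B^{-1/2}\mid M]}.$$
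Taking ratios of consecutive binomial probabilities and using $3\rho/(1-\rho)=1+4D/K$, we find
$$\ell=\frac{1+D/M}{1+4D/K}.$$
Since $M\ge K/8$, it follows that
$$\ell\le2,\qquad|\ell-1|\le\frac{32D\,|M-K/4|}{K^2}.$$
The variable $Y$ has conditional mean 1. Jensen's inequality gives $\mathbb E[B^{-1/2}\mid M]^2\ge1/\mathbb E[B\mid M]$. Hence, by (4),
$$\mathrm{Var}(Y\mid M)\le\mathbb E[B^{-1}\mid M]\,\mathbb E[B\mid M]-1=\frac{2D}{(M-1)(M+D+1)}\le\frac{CD}{k^2}.$$
Now $\mathbb E[(1-\ell Y)^2\mid M]=(\ell-1)^2+\ell^2\,\mathrm{Var}(Y\mid M)$. Using $\mathbb E(M-K/4)^2\le k$, we obtain
$$\mathbb E\Psi_1^2\le\frac Ck+3K\Big(\frac{CD^2}{k^3}+\frac{CD}{k^2}\Big)=O(d/k).$$

**Step 5: Bounding $\Psi_2$.** The two factors of $\Psi_2$ are also independent given $M$. By (4), the bracketed factor has conditional mean 0 and conditional variance
$$\frac{2D(M+1)}{M+D+3}\le2D.$$
For the other factor, note that $\tau\dot\tau=-\frac34\langle a,h\rangle\langle\dot a,h\rangle$ and $\tau^2\ge\|h\|^2/4$. Writing $u=\dot v/\|\dot v\|$, we get
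$$|\dot\tau/\tau|\le3\,|\langle u,\beta_g\rangle|/\|h\|.$$
It remains to show that, conditionally on $s$,
$$\mathbb E\frac{\langle u,\beta_g\rangle^2}{\|h\|^2}\le\frac Ck.\tag{5}$$

Suppose first that $k<2d$. The law of the rows is invariant under rotations of $g$ that fix $v$. The left side of (5) is therefore the same for every unit vector $u\perp v$. Summing over an orthonormal basis of $v^\perp$ bounds it by $1/p\le C/k$.

Now suppose that $k\ge2d$. Express $g$ in an orthonormal basis containing $u$. Since $(u,0)\perp a$, the column $X_u=(\langle u,g_i\rangle)_{i\le K}$ is standard Gaussian. It is independent of the other $p$ feature columns and of the label vector $\mathbf y$. Let $\Pi$ project onto the orthogonal complement of those $p$ columns. Its rank is $\nu=K-p=k-d+1>k/2$, and the partial regression formula gives
$$\langle u,\beta_g\rangle=\frac{\langle\Pi X_u,\Pi\mathbf y\rangle}{\|\Pi X_u\|^2}.$$
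Averaging over $X_u$, the second moment of this ratio is $\|\Pi\mathbf y\|^2/(\nu(\nu-2))$. Since $\mathbb E\|\mathbf y\|^2\le\frac43K$ and $\|h\|\ge1$, (5) follows.

Thus $\mathbb E\Psi_2^2=O(d/k)$. Together with Steps 2 and 4, this bounds the Fisher information in every unit direction by $Cd/k$. ∎

### 6.3 Proof of Theorem 4.1

**Privacy.** Replacing one model changes the clipped average in round $t$ by at most $2R_t/m$. Lemma 2.5 applies with $\kappa=\varepsilon^2/(8L)$. Since $\ln(1/\delta)\le L$, the resulting privacy parameter is at most $\varepsilon/8+\varepsilon/\sqrt2\le\varepsilon$.

**Parameters.** Let
$$k_0=(\varepsilon n/L)^{2/3},\qquad\Gamma=\Big(\frac{dL}{k_0}\Big)^2=\frac{d^2L^{10/3}}{(\varepsilon n)^{4/3}},\qquad\omega=\frac{20\sqrt d\,L^{3/2}}{m\varepsilon}.$$
The output $0$ has excess risk at most 4, so we may assume that $\Gamma$ is below a small constant. Then $k_0\le k\le\min\{2k_0,n\}$, $k\ge5dL$ and $m\ge n/(2k)$. Both $\Delta^2$ and $\omega^2$ are at most $C\,dL/k_0=C\sqrt\Gamma$. In particular, we may assume $\Delta\le\frac18$ and $\omega\le\frac12$.

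**The exact average.** Apply Lemma 2.4 with $t=4L$ to each block and to the union of the blocks. Except with probability $(m+1)n^{-4}$, the deviation in that lemma is at most $\Delta$ for each block and at most $\Delta/\sqrt m$ for the union.

In block $i$, let $\hat\Sigma_i$ be the average of $xx^\top$, and let $u_i$ be the average of $x(y-\langle x,\beta^*\rangle)$. The latter has expectation 0, and $\|(-\beta^*,1)\|\le\sqrt2$. Therefore
$$\hat\Sigma_i\succeq\tfrac18I,\qquad\|u_i\|\le\sqrt2\,\Delta,\qquad\Big\|\frac1m\sum_iu_i\Big\|\le\sqrt2\,\Delta/\sqrt m.$$
We also have
$$\beta_i-\beta^*=\hat\Sigma_i^{-1}u_i=\Sigma^{-1}u_i+\hat\Sigma_i^{-1}(\Sigma-\hat\Sigma_i)\Sigma^{-1}u_i.$$
Writing $\bar\beta=\frac1m\sum_i\beta_i$, we conclude that
$$\|\beta_i-\beta^*\|\le12\Delta,\qquad\|\bar\beta-\beta^*\|\le6\Delta/\sqrt m+46\Delta^2.$$

**The noise.** A standard Gaussian vector in $\mathbb R^d$ has norm at most $5\sqrt{dL}$ except with probability $e^{-8L}$. So, except with probability $Le^{-8L}$, the noise in every round $t$ has norm at most $\omega R_t$.

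We claim that $\|b_t-\bar\beta\|\le2^{-t}+25\Delta$ for every $t$. This holds at $t=0$ because $\|\beta^*\|\le1$. If it holds at $t$, then $\|\beta_i-b_t\|\le2^{-t}+49\Delta\le R_t$ for all $i$, so no model is clipped. Hence $\|b_{t+1}-\bar\beta\|\le\omega R_t\le2^{-t-1}+25\Delta$.

Since $2^{-L}\le1/n\le\Delta$, the last round gives $\|b_L-\bar\beta\|\le52\,\omega\Delta$. Altogether,
$$\|b_L-\beta^*\|^2\le C\big(\Delta^2/m+\Delta^4+\omega^2\Delta^2\big)=O(dL/n+\Gamma).$$
This is also $O(1)$, since $dL/n\le\sqrt\Gamma$. The total failure probability is at most $(m+1)n^{-4}+Le^{-8L}\le1/n$. ∎

### 6.4 Proof of Lemma 4.2

If $n\le CdL^2$, output $0$. Otherwise form $16L$ disjoint batches of size $n'=\lfloor n/(16L)\rfloor$, and let $G=C\sqrt d\,L$. Start at $b_0=0$. On batch $t$, clip each gradient $x(\langle x,b_t\rangle-y)$ to norm $G$ and take the average. Add Gaussian noise with standard deviation $4G\sqrt L/(\varepsilon n')$ in each coordinate, and call the result $\tilde g_t$. Let $b_{t+1}$ be the projection of $b_t-\frac14\tilde g_t$ onto the unit ball. Output the last iterate.

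Each record enters one step, whose sensitivity is $2G/n'$. Privacy follows from Lemma 2.5 with $\kappa=\varepsilon^2/(8L)$.

The iterate $b_t$ has norm at most 1 and is independent of batch $t$. By Definition 2.3, Lemma 2.4, Gaussian concentration and a union bound, the following all hold with probability at least $1-1/n$.

- Every feature coordinate and every residual is $O(\sqrt L)$, so no gradient is clipped.
- Every average gradient is within $C\sqrt{dL/n'}$ of $\Sigma(b_t-\beta^*)$.
- Every noise vector has norm at most $CdL^2/(\varepsilon n')$.

Since $\|I-\Sigma/4\|_{\rm op}\le\frac{15}{16}$ and $\beta^*$ lies in the unit ball,
$$\|b_{t+1}-\beta^*\|\le\tfrac{15}{16}\|b_t-\beta^*\|+C\Big(\sqrt{\frac{dL}{n'}}+\frac{dL^2}{\varepsilon n'}\Big).$$
After $16L$ steps, the initial error contributes at most $e^{-L}\le1/n$. Summing the geometric series and squaring gives the stated bound. ∎
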